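\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\VI}{V_{\mathrm I}}
\newcommand{\Vsp}{V_{\mathrm{sp}}}
\newcommand{\Vord}{V_{\mathrm{ord}}}
\newcommand{\tobs}{t_{\mathrm{obs}}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Time Needed to Hide an Infection Source in Scale-Free Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infection source wants to infect $n$ of the $N$ nodes of a network quickly. A network administrator then sees the infected set and probes $K$ nodes of its choice. We find, to first order, the least time in which the source can escape every estimator on supercritical Chung--Lu power-law networks and on Barab\'asi--Albert networks with at least two edges per new node. We assume that the source is a uniform node of the giant component and knows the network, $n$ and $K$, that $n=N^{a+o(1)}$ with $0<a<1$, and that $K=o(n)$. For degree exponent $\tau>3$ and branching factor $\nu$, the time is $\log_\nu\big(nK^{(\tau-3)/(\tau-1)}\big)$. When $K=n^{1-o(1)}$, hiding is slower than flooding by a factor of $2(\tau-2)/(\tau-1)$ for $\tau\ge3$, and by a factor of $2$ for $2<\tau<3$. At $\tau=3$, and on Barab\'asi--Albert networks, hiding costs no time to first order. The source attains these limits by using hubs as decoys, and the administrator enforces them with a screened form of the Jordan center estimator.
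\end{abstract}

\section{Introduction}

A rumor or a computer virus leaves behind a set of infected nodes, and the shape of this set indicates where it began. When nobody controls the spreading, the rumor center \cite{SZ} and the Jordan center \cite{ZY} locate the source well on many trees. A source that can delay transmissions is able to distort the shape, but it then reaches its audience later. Both the designer of an anonymous messaging service and an authority tracing a virus need to know how much delay is unavoidable.

Luo, Tay and Leng \cite{LTL} posed this conflict as a game. They solved it on trees, for an administrator who probes a ball around a Jordan center. On the $r$-regular tree, their optimal strategy infects about $(r-1)^{t-d}$ nodes in time $t$ and keeps the center $d$ hops from the source. Evading $K$ probes therefore divides the infection size by about $K$. They treat networks with cycles, including scale-free networks, by simulation. They consider theoretical results for general networks unlikely, and they leave other estimators for future work.

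The adaptive diffusion protocol of Fanti \emph{et al.} \cite{F1,F2} makes the infected nodes of a regular tree almost equally likely to be the source, and takes twice as long as flooding. It has also been analyzed on Galton--Watson trees and lattices. R\'acz and Richey \cite{RR} found the trade-off between obfuscation and local spreading among adaptive diffusions on regular trees. Waniek \emph{et al.} \cite{W} study a source that hides by altering the network. To our knowledge, the optimal trade-off between speed and anonymity has not been determined for a network model with cycles and heavy-tailed degrees.

In this paper, we determine it for supercritical Chung--Lu networks with any degree exponent $\tau>2$, including Erd\H os--R\'enyi networks as the case $\tau=\infty$, and for Barab\'asi--Albert networks with at least two edges per new node. As in \cite{LTL}, the source knows the network and the infection size $n$ at which it will be observed. We take $n=N^{a+o(1)}$ with $0<a<1$, a uniform source in the giant component, and a known budget of $K=o(n)$ probes. The estimator is arbitrary. Our contributions are as follows.
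\begin{enumerate}[(i)]
\item We show that the game has a sharp threshold in time. Below it, the source wins with probability $o(1)$, and above it, with probability $1-o(1)$. For $\tau>3$ and branching factor $\nu$, the threshold is the solution of
\[
\nu^{\,t}=n\,K^{(\tau-3)/(\tau-1)} .
\]
\item We obtain the slowdown relative to flooding. Against $K=n^{1-o(1)}$ probes it equals $2$ for $2<\tau<3$, drops to $1$ at $\tau=3$, and then rises as $2(\tau-2)/(\tau-1)$ to the value $2$ known from regular trees. It equals $1$ on Barab\'asi--Albert networks.
\item We give strategies that attain the threshold. The source routes the infection through a hub of suitable degree. The administrator discards $o(N)$ unusually well connected nodes in advance and probes the remaining nodes of small infection range.
\item For $\tau>3$, we bound the number of these candidates simultaneously for all infected sets of size at most $N^b$, for fixed $b<1$. This is the main technical step. A tree approximation does not suffice, because the threshold can exceed the typical distance $\log_\nu N$ of the network and the source may use cycles deliberately.
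\end{enumerate}

The idea of a decoy center comes from \cite{LTL,F1}. Our neighborhood growth estimates adapt methods developed for distances in random graphs \cite{CL,NR,DMM,BR}. The bound in (iv) uses low out-degree orientations in the manner of Hakimi \cite{Hak}. It is similar in spirit to Kahale's spectral treatment of small subgraphs of Ramanujan graphs \cite{Kah}, but it allows unbounded degrees.

Section~\ref{sec:form} defines the game. Sections~\ref{sec:admin} and~\ref{sec:source} give the strategies of the administrator and the source, Section~\ref{sec:value} combines them, and Section~\ref{sec:concl} concludes. The random graph estimates are proved in the appendices.

\section{Problem Formulation}\label{sec:form}

Let $G$ be a graph on $V=\{1,\dots,N\}$. We write $B(u,j)$ and $\Gamma_j(u)$ for the sets of nodes at distance at most $j$ and exactly $j$ from $u$. Paths are self-avoiding, and $|P|$ is the number of edges of a path $P$. Logarithms are natural, and \emph{whp} means with probability tending to $1$ as $N\to\infty$. The positive constants $c,C$ may change from line to line. We consider two network models.

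\emph{Chung--Lu networks} \cite{CL}. Fix $0\le\gamma<1$ and $\beta>0$. Node $i$ has weight $w_i=(N/i)^\gamma$, and each pair $\{i,j\}$ is an edge independently with probability $\min\{1,\beta w_iw_j/N\}$. The degree exponent is $\tau=1+1/\gamma$, and $\gamma=0$ gives the Erd\H os--R\'enyi graph. Put
\[
\nu=\frac{\beta}{1-2\gamma}\quad(\gamma<1/2),\qquad\qquad \kappa=\frac{\gamma}{1-\gamma}\quad(\gamma>1/2).
\]
If $\gamma<1/2$, we assume that $\nu>1$. The largest component $\cC$ then has at least $cN$ nodes whp, for every $\gamma$ \cite[Theorem~3.1 and Section~16.4]{BJR}. Writing $w(U)=\sum_{i\in U}w_i$, comparison with an integral and the Chernoff bound give
\begin{equation}\label{eq:basic}
w(U)\le \frac{N^\gamma|U|^{1-\gamma}}{1-\gamma}\ \text{ for all }U,\qquad \deg(i)\le Cw_i\log N\ \text{ for all $i$ whp}.
\end{equation}

\emph{Barab\'asi--Albert (BA) networks} \cite{BA}. Each new node attaches $m\ge2$ edges with probability proportional to degree, where $m$ is fixed. We use the precise version of Bollob\'as and Riordan, which is connected whp \cite{BR}. Here $\tau=3$, and we set $\gamma=1/2$ and $w_i=(N/i)^{1/2}$.

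In both models, a given path $(x_0,\dots,x_j)$ is present with probability at most
\begin{equation}\label{eq:path}
\prod_{i=1}^{j}\frac{\beta w_{x_{i-1}}w_{x_i}}{N}.
\end{equation}
For BA networks this is \cite[Corollary~2.3]{DHH}, with a constant $\beta$ depending on $m$.

An infection from $v^*$ is a sequence $\{v^*\}=S_0\subseteq S_1\subseteq\cdots$ in which every node of $S_{j+1}\setminus S_j$ has a neighbor in $S_j$. The observation time $\tobs$ is the first $j$ with $|S_j|\ge n$, and $\VI=S_{\tobs}$. Throughout the paper, the observation threshold $n$ and the probing budget $K$ are integers with
\begin{equation}\label{eq:standing}
n=N^{a+o(1)}\ \text{ for a fixed }a\in(0,1),\qquad 1\le K=o(n).
\end{equation}
We also fix any $b$ with $\gamma+(1-\gamma)a<b<1$. In particular, $b>a$.

\subsection{Network Administrator}
The administrator knows $G$ and all parameters. It observes $\VI$ and chooses a suspect set $\Vsp$ of at most $K$ nodes. An estimation strategy is any rule for this choice. It may be randomized and computationally unbounded.

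\subsection{Infection Source}
The source $v^*$ is uniform on $\cC$, and also knows $G$ and all parameters. An infection strategy assigns to each possible source an infection, which may be random. \emph{Flooding} is the strategy $S_j=B(v^*,j)$.

\subsection{Strategic Game}
In place of the gains and costs of \cite{LTL}, we use the budget $K$ and an integer deadline $t$. The source \emph{wins} if $\tobs\le t$ and $v^*\notin\Vsp$. Given $G$, this is a finite zero-sum game. Its value $\operatorname{val}_G(t)$ is the probability that the source wins under optimal play. We will show that the value jumps from $0$ to $1$ at
\begin{equation}\label{eq:T}
T^*=\begin{cases}
\dfrac{\log n+(1-2\gamma)\log K}{\log\nu}, & 0\le\gamma<1/2,\\[2ex]
\dfrac{\log n}{\log\log N}, & \gamma=1/2\text{ (including BA)},\\[2ex]
\dfrac{\max\{\log\log N,\ 2\log\log(3K)\}}{\log\kappa}, & 1/2<\gamma<1.
\end{cases}
\end{equation}
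Let $T_0$ be the value of $T^*$ at $K=1$. It will turn out to be the time taken by flooding.

\section{Estimation Strategy for the Network Administrator}\label{sec:admin}

The infection travels only through infected nodes. If $\tobs\le t$, the source therefore belongs to $F_t(\VI)$, where
\[
F_t(S)=\{u\in S:\text{ every node of $S$ is within distance $t$ of $u$ in }G[S]\}.
\]
For the least $t$ at which it is nonempty, $F_t(S)$ is the set of Jordan centers of $G[S]$.

\begin{definition}
Let $\Vord\subseteq V$ be a set of \emph{ordinary} nodes, chosen before the infection starts. The \emph{screened Jordan estimator} probes $\Vord\cap F_t(\VI)$ if this set has at most $K$ nodes, and probes nothing otherwise.
\end{definition}

\subsection{Counting Candidates in a Sparse Graph}

On a tree, a path climbs toward the root and then descends. Only the descent involves any choice. Each edge therefore helps to specify only one of the two ends of the path, which is why the number of candidates and the infection size constrain each other. The following deterministic lemma extends this to graphs with few cycles, and charges separately for passing through hubs.

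Fix $\lambda\ge1$ and a factor $h_x\ge1$ for each node $x$. For a path $P=(x_0,\dots,x_j)$, let
\[
h(P)=\prod_{i=0}^{j}h_{x_i},\qquad \phi(P)=\prod_{i=0}^{j-1}\lambda h_{x_i}.
\]
Let $\phi(x,y)$ be the minimum of $\phi(P)$ over paths in $G$ from $x$ to $y$. Thus $\phi(x,x)=1$, and $\phi(x,y)=\infty$ if there is no such path.

\begin{lemma}\label{lem:count}
Let $F\subseteq S\subseteq V$, and let $q\ge1$ and $t\ge0$ be integers. Suppose that
\begin{enumerate}[(a)]
\item every $U\subseteq S$ spans at most $(1+1/q)|U|$ edges;
\item $\sum_y 1/\phi(x,y)\le Z$ for every $x\in S$;
\item each $u\in F$ is joined to at least $3|S|/4$ nodes $x$ by a path $P_{ux}$ in $G[S]$ with $|P_{ux}|\le t$ and $h(P_{ux})\le D$.
\end{enumerate}
Then, with $R=\lfloor 4t/q\rfloor$,
\[
|F|\,|S|\le 4D^2\lambda^{t+R}\big((t+1)Z\big)^{2R+2}.
\]
\end{lemma}

\begin{IEEEproof}
Give each edge of $G[S]$ exactly $q$ tokens. By (a) and Hall's theorem, each token can be handed to an endpoint of its edge so that no node receives more than $q+1$. The tokens form a bipartite multigraph between edges and nodes, of maximum degree at most $q+1$. By K\"onig's edge coloring theorem, we can color them with $q+1$ colors so that tokens of the same edge, or at the same node, have different colors.

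Given a color, orient each edge that has a token of this color away from the node holding that token. Every node then has at most one outgoing edge, and every edge is left unoriented by exactly one color. Choose a color for which the paths $P_{ux}$ contain at most $t|F||S|/(q+1)$ unoriented edges in total. At most $|F||S|/4$ of these paths have more than $R$ unoriented edges. The others form a family $\mathcal P$ with $|\mathcal P|\ge|F||S|/2$.

Call a step from $x_i$ to $x_{i+1}$ \emph{free} if it follows the outgoing edge of $x_i$, and \emph{paid} otherwise. Let $\psi(P)$ be the product of $\lambda h_{x_i}$ over the paid steps of $P$, and let $\bar P$ be the reversal of $P$. An oriented edge is paid in exactly one of $P$ and $\bar P$, and an unoriented edge is paid in both. Hence
\begin{equation}\label{eq:both}
\psi(P)\psi(\bar P)\le\lambda^{t+R}D^2\qquad(P\in\mathcal P).
\end{equation}

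A step against the orientation cannot be followed by a free step, since the node between them would have two outgoing edges. Every $P\in\mathcal P$ therefore consists of $R+1$ blocks, each a free run followed by a paid run, where runs may be empty. A free run is determined by its first node and its length, which has at most $t+1$ values. A paid run from $y$ to $y'$ contributes at least $\phi(y,y')$ to $\psi(P)$. Given $u$, the lengths of the free runs and the last nodes of the paid runs determine $x$. Summing over these data with (b), we get
\[
\sum_{x:\,P_{ux}\in\mathcal P}\frac1{\psi(P_{ux})}\le\big((t+1)Z\big)^{R+1}\qquad(u\in F).
\]
The same bound holds for $\sum_u1/\psi(\bar P_{ux})$ for each $x\in S$. By \eqref{eq:both} and the Cauchy--Schwarz inequality,
\[
\frac{|F||S|}{2D\lambda^{(t+R)/2}}\le\sum_{P\in\mathcal P}\frac1{\sqrt{\psi(P)\psi(\bar P)}}\le\sqrt{|F||S|}\,\big((t+1)Z\big)^{R+1}.
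\]
Rearranging proves the lemma.
\end{IEEEproof}

\subsection{Networks with Finite Degree Variance}

The next lemma supplies the hypotheses of Lemma~\ref{lem:count}. It is proved in Appendix~\ref{app:props}.

\begin{lemma}\label{lem:props}
Let $\gamma<1/2$ and $t=O(\log N)$. Fix $\lambda>\nu$, and $p>0$ with $\gamma(2+p)<1$. There is a constant $M_0\ge1$ such that, with $h_i=\max\{1,w_i/M_0\}$, the following hold whp.
\begin{enumerate}[(a)]
\item Every set $U$ with $|U|\le N^b$ spans at most $(1+1/q)|U|$ edges, where $q=\lfloor c\log N\rfloor$.
\item $\sum_y1/\phi(x,y)\le C\log N$ for every node $x$.
\item All but $o(N)$ nodes $u$ satisfy
\begin{equation}\label{eq:ord}
\sum_{P\text{ from }u,\ |P|\le t}h(P)^p\le\lambda^t\log N .
\end{equation}
\end{enumerate}
\end{lemma}

For $\gamma<1/2$, we take $\Vord$ to be the set of nodes that satisfy \eqref{eq:ord}.

\begin{theorem}\label{thm:list}
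Under the assumptions of Lemma~\ref{lem:props}, whp every nonempty $S\subseteq V$ with $|S|\le N^b$ satisfies
\[
|\Vord\cap F_t(S)|\le(\log N)^{C}\left(\frac{\lambda^t}{|S|}\right)^{1+2/p}.
\]
\end{theorem}

\begin{IEEEproof}
Let $F=\Vord\cap F_t(S)$. For $u\in F$ and $x\in S$, let $P_{ux}$ be a shortest path from $u$ to $x$ in $G[S]$. By \eqref{eq:ord}, for each $u\in F$ at least three quarters of these paths have
\[
h(P_{ux})\le D:=\big(4\lambda^t\log N/|S|\big)^{1/p}.
\]
Now apply Lemma~\ref{lem:count} with $Z=C\log N$, noting that $R=\lfloor4t/q\rfloor$ is bounded.
\end{IEEEproof}

For $\gamma=0$ we have $h\equiv1$, so we may take $D=1$ and omit the screening. Taking $F=S$ then shows that whp every subgraph of the Erd\H os--R\'enyi graph with $n$ nodes has diameter at least $(2-o(1))\log_\nu n$. For $a$ close to $1$, this is almost twice the typical distance in the whole network.

\subsection{Performance of the Estimator}

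For $\gamma\ge1/2$, distances in $G$ already give the right bound. The following lemma is proved in Appendix~\ref{app:slow}.

\begin{lemma}\label{lem:slow}
Fix $\eps\in(0,1)$.
\begin{enumerate}[(a)]
\item In both models, whp all but $o(N)$ nodes $u$ have $|B(u,(1-\eps)T_0)|<n$.
\item Suppose that $\gamma>1/2$, $T^*>T_0$ and $t\le(1-\eps)T^*$. Then whp there is a set $\Vord$ of $N-o(N)$ nodes such that $|\Vord\cap B(u,t)|\le K$ for all $u\in\Vord$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:admin}
Consider either network model under \eqref{eq:standing}. Fix $\eps\in(0,1)$ and let $t\le(1-\eps)T^*$. Then whp there is a set $\Vord$ of $N-o(N)$ nodes such that no infection from a source in $\Vord$ wins against the screened Jordan estimator.
\end{theorem}

\begin{IEEEproof}
If $T^*=T_0$, the nodes in Lemma~\ref{lem:slow}(a) miss the deadline. If $T^*>T_0$ and $\gamma>1/2$, use Lemma~\ref{lem:slow}(b) and the fact that $\VI\subseteq B(v^*,t)$ when $\tobs\le t$.

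It remains to treat $\gamma<1/2$. Define $\lambda$ and $p$ by
\[
\lambda=\nu^{1+\eps/2},\qquad 1+\frac2p=\frac1{(1-2\gamma)(1-\eps/2)} .
\]
Then $p>0$, $\gamma(2+p)<1$ and $\lambda^t\le(nK^{1-2\gamma})^{1-\eps/2}$. Suppose that $v^*\in\Vord$ and $\tobs\le t$. Fewer than $n$ nodes are infected at time $\tobs-1$, so \eqref{eq:basic} gives
\[
n\le|\VI|\le n+CN^\gamma n^{1-\gamma}\log N\le N^b .
\]
By Theorem~\ref{thm:list}, the set $\Vord\cap F_t(\VI)$ has at most $(\log N)^Cn^{-\eps/2}K\le K$ nodes. It contains $v^*$, so the source is caught.
\end{IEEEproof}

\section{Infection Strategy for the Infection Source}\label{sec:source}

The source defeats every estimator if many other sources would have produced exactly the same infected set. Let $H$ be a set of \emph{hubs}, and let $s\le n/2$ and $\rho$ be integers with $|B(z,\rho)|\ge n$ for all $z\in H$. The \emph{hub pooling strategy} is constructed in three steps. All ties are broken by a fixed rule that does not depend on the source.
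\begin{itemize}
\item Step 1: Grow a breadth-first forest of depth at most $s$ from $H$. Traverse each tree depth-first, listing a node each time it is visited. Cut each list into consecutive pieces of $\lfloor n/2\rfloor$ entries, where the last piece may be shorter.
\item Step 2: Enlarge each piece by the tree path from the piece to its hub $z$. Then add nodes in order of their distance from $z$ in $G$ until there are exactly $n$. Call the resulting set a \emph{pool}.
\item Step 3: A source in the forest takes the first piece that contains it, and floods the subgraph induced by the corresponding pool. Other sources act arbitrarily.
\end{itemize}

\begin{lemma}\label{lem:pool}
Let $n\ge5$. There are at most $|H|+5N/n$ pools. For every source within distance $s$ of $H$, the set $\VI$ is a pool and $\tobs\le s+\max\{s,\rho\}$.
\end{lemma}

\begin{IEEEproof}
A tree with $k$ nodes has a list of $2k-1$ entries, and hence at most $1+5k/n$ pieces. A piece is connected. Together with its path to $z$, it forms a tree rooted at $z$ with depth at most $s$ and at most $n$ nodes. The nodes added afterwards lie in $B(z,\rho)$, and each is added after all nodes closer to $z$. Within the pool, every node is therefore at distance at most $\max\{s,\rho\}$ from $z$, and the source is at distance at most $s$ from $z$. The threshold $n$ is reached exactly when the whole pool is infected.
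\end{IEEEproof}

The choice of hubs can be explained informally for $\gamma<1/2$. To beat $K$ probes, there should be slightly fewer than $N/K$ hubs. The heaviest such nodes have degree about $K^\gamma$, and a random edge leads to one of them with probability about $K^{\gamma-1}$. The source thus reaches a hub in $\log_\nu K^{1-\gamma}$ steps, and the hub reaches $n$ nodes in $\log_\nu(n/K^\gamma)$ more. The sum is $T^*$. At $\gamma=1/2$, the time gained at the hub equals the time spent reaching it. The precise statement, proved in Appendix~\ref{app:hubs}, is the following.

\begin{lemma}\label{lem:hubs}
Fix $\eps>0$. In both models, whp there are $H$, $s$ and $\rho$ such that
\begin{enumerate}[(a)]
\item $|H|\le N/(K\log N)$ and $s+\max\{s,\rho\}\le(1+\eps)T^*$;
\item $|B(z,\rho)|\ge n$ for every $z\in H$;
\item all but $o(N)$ nodes of $\cC$ are within distance $s$ of $H$.
\end{enumerate}
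\end{lemma}

\begin{theorem}\label{thm:source}
Consider either network model under \eqref{eq:standing}. Fix $\eps>0$ and let $t\ge(1+\eps)T^*$. Then whp there is a hub pooling strategy that wins with probability $1-o(1)$ against every estimation strategy.
\end{theorem}

\begin{IEEEproof}
Take $H,s,\rho$ from Lemma~\ref{lem:hubs}, so that $s=O(\log N)\le n/2$. By Lemma~\ref{lem:pool}, all but $o(N)$ sources in $\cC$ meet the deadline and produce a pool. A deterministic estimator names at most $K$ suspects for each pool. It therefore catches at most $K(|H|+5N/n)=o(N)$ of these sources, while $|\cC|\ge cN$. A randomized estimator is a mixture of deterministic ones.
\end{IEEEproof}

The theorem remains true if the administrator also learns $\tobs$, since the source can postpone its start so that $\tobs=t$. If the strategy is built for $K=\lfloor n/\log N\rfloor$, there are $O(N/n)$ pools. For a uniform source in the forest, any single guess is then correct with probability $O(1/n)$, which is the order of perfect obfuscation in \cite{F1}.

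\section{Value of the Game and the Cost of Hiding}\label{sec:value}

\begin{theorem}\label{thm:main}
Let $G$ be a Chung--Lu network with $0\le\gamma<1$, where $\nu>1$ if $\gamma<1/2$, or a BA network with $m\ge2$. Assume \eqref{eq:standing} and fix $\eps\in(0,1)$.
\begin{enumerate}[(a)]
\item In probability, $\operatorname{val}_G(t)\to0$ if $t\le(1-\eps)T^*$, and $\operatorname{val}_G(t)\to1$ if $t\ge(1+\eps)T^*$.
\item Whp, flooding has $(1-\eps)T_0\le\tobs\le(1+\eps)T_0$ for all but $o(N)$ sources in $\cC$.
\item If in addition $K=n^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1]$, then
\[
\frac{T^*}{T_0}\longrightarrow
\begin{cases}
2, & 2<\tau<3,\\
1+\alpha\,\dfrac{\tau-3}{\tau-1}, & 3\le\tau<\infty,\\
1+\alpha, & \text{Erd\H os--R\'enyi}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (a) follows from Theorems~\ref{thm:admin} and~\ref{thm:source}. Part (b) follows from Lemma~\ref{lem:slow}(a), and from Lemma~\ref{lem:hubs} with $K=1$. Part (c) follows from \eqref{eq:T}, since $1-2\gamma=(\tau-3)/(\tau-1)$.
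\end{IEEEproof}

The screened Jordan estimator guarantees the value up to $o(1)$ below the threshold, and hub pooling does so above it. Neither strategy needs randomization or knowledge of the opponent's strategy.

The jump at $\tau=3$ has a simple cause. For $\tau<3$, flooding spends almost all of its time climbing to the largest hubs, and then finishes in a bounded number of steps. To hide among polynomially many ordinary nodes, the infection must also descend from the hubs to those nodes, which takes as long as the climb. By \eqref{eq:T}, hiding in this regime is still free to first order when $\log K\le\sqrt{\log N}$.

\section{Conclusion}\label{sec:concl}

We have located the threshold of the hide and seek game, against arbitrary estimators, on supercritical Chung--Lu networks and on BA networks with $m\ge2$. The factor of two that strong anonymity costs on regular trees persists on Erd\H os--R\'enyi networks in spite of their cycles. Hubs reduce it for $3<\tau<\infty$ and remove it at $\tau=3$, and it returns for $2<\tau<3$.

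These results are of first order and assume that the source knows the network and the observation threshold. Adaptive diffusion needs only local information, and it remains open how much of the gain from hubs survives under that restriction. The width of the threshold window and the case of $n$ proportional to $N$ are also open.

\appendices

\section{Proof of Lemma~\ref{lem:props}}\label{app:props}

We have $\frac\beta N\sum_iw_i^2\le\nu$. Since $\gamma(2+p)<1$, dominated convergence lets us choose $M_0$ so that
\begin{equation}\label{eq:M0}
\frac\beta N\sum_iw_i^2h_i^p\le\beta\int_0^1x^{-2\gamma}\max\{1,x^{-\gamma}/M_0\}^p\,dx\le\lambda .
\end{equation}

\textbf{Proof of (a).} If (a) fails, take a minimal subgraph that violates it. It has $k\le N^b$ nodes, minimum degree at least $2$, and exactly $k+\xi$ edges, where $\xi=\lfloor k/q\rfloor+1\le k$.

Fix its node set $U$ and its degrees $d_i\ge2$. Counting pairings of half-edges shows that there are at most $(4k)^{k+\xi}/\prod_id_i!$ graphs with these degrees. Each is present with probability at most $(\beta/N)^{k+\xi}\prod_iw_i^{d_i}$. Since $\sum_i(d_i-2)=2\xi$, the multinomial theorem gives
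\[
\sum_{(d_i)}\prod_{i\in U}\frac{w_i^{d_i}}{d_i!}\le\frac{w(U)^{2\xi}}{(2\xi)!}\prod_{i\in U}w_i^2\le\big(eq(N/k)^\gamma\big)^{2\xi}\prod_{i\in U}w_i^2 .
\]
Here we used $w(U)\le2k(N/k)^\gamma$ and $(2\xi)!\ge(2k/(eq))^{2\xi}$. Also,
\[
\sum_{|U|=k}\prod_{i\in U}w_i^2\le\frac{(\nu N/\beta)^k}{k!}\le\Big(\frac{e\nu N}{\beta k}\Big)^k .
\]
As $k\le q\xi$, the expected number of such subgraphs with $k$ nodes is at most
\[
(4e\nu)^k\big(4e^2\beta q^2(k/N)^{1-2\gamma}\big)^\xi\le\Big((4e\nu)^q\,4e^2\beta q^2N^{-(1-b)(1-2\gamma)}\Big)^\xi .
\]
If the constant in $q=\lfloor c\log N\rfloor$ is small enough, this is at most $N^{-c'\xi}$ for some $c'>0$. Each $\xi\ge1$ corresponds to at most $q$ values of $k$, so the sum over $k$ is $o(1)$.

\textbf{Proof of (b).} Fix $x$ and explore its component by Dijkstra's algorithm, which processes the nodes $y$ in order of $\phi(x,y)$. When $y$ is processed, $\phi(x,y)$ is known, and we reveal the pairs between $y$ and the unprocessed nodes. These pairs have not been revealed before. Put $g_i=w_i/h_i=\min\{w_i,M_0\}$ and
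\[
f_y=\frac{g_y}{\phi(x,y)},\qquad X_y=\sum_{z\text{ unprocessed},\ z\sim y}\frac{g_z}{\lambda h_y\,\phi(x,y)} .
\]
Every $z\ne x$ in the component has $\phi(x,z)=\lambda h_y\phi(x,y)$ for some neighbor $y$ processed earlier. Hence $\sum_yf_y\le M_0+\sum_yX_y$.

Given the past, $X_y$ is a sum of independent terms in $[0,M_0]$, and its mean is at most $(\nu/\lambda)f_y$. Fix $\sigma\in(\nu/\lambda,1)$. For a small constant $\theta>0$,
\[
\E[e^{\theta X_y}\mid\text{past}]\le\exp\Big(\frac{e^{\theta M_0}-1}{M_0}\cdot\frac\nu\lambda f_y\Big)\le e^{\theta\sigma f_y}.
\]
Thus $\exp(\theta\sum_y(X_y-\sigma f_y))$, with the sum over the nodes processed so far, is a supermartingale. At the end of the exploration we obtain
\[
\E\exp\Big(\theta(1-\sigma)\sum_yf_y\Big)\le e^{\theta M_0}.
\]
Since $f_y\ge1/\phi(x,y)$, Markov's inequality and a union bound over $x$ prove (b).

\textbf{Proof of (c).} By \eqref{eq:path} and \eqref{eq:M0}, the expected sum of $h(P)^p$ over all paths of length $j\ge1$ is at most
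\[
\frac\beta N\Big(\sum_iw_ih_i^p\Big)^2\lambda^{j-1}\le CN\lambda^j .
\]
For $j=0$ it is at most $CN$. The left side of \eqref{eq:ord}, summed over $u$, therefore has mean $O(N\lambda^t)$. The expected number of nodes that violate \eqref{eq:ord} is $O(N/\log N)$, and Markov's inequality completes the proof.

\section{Proof of Lemma~\ref{lem:slow}}\label{app:slow}

Suppose first that $\gamma\le1/2$. Then $\frac\beta N\sum_iw_i^2\le\bar\nu$, where $\bar\nu=\nu$ for $\gamma<1/2$ and $\bar\nu=\beta(1+\log N)$ for $\gamma=1/2$. By \eqref{eq:path}, $\sum_u\E|B(u,j)|\le CN\bar\nu^j$. For $j\le(1-\eps)T_0$ this is at most $Nn^{1-\eps+o(1)}$, and (a) follows from Markov's inequality.

For Chung--Lu networks we use the following exploration, here and in Appendix~\ref{app:hubs}. Write $W_j=W_j(u)=w(\Gamma_j(u))$. Let $\mathcal F_j$ record all pairs with an endpoint in $B(u,j-1)$, so that it determines $B(u,j)$. Given $\mathcal F_j$, the nodes $i\notin B(u,j)$ join $\Gamma_{j+1}(u)$ independently, with probabilities between $1-e^{-\beta w_iW_j/N}$ and $\beta w_iW_j/N$.

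Now let $\gamma>1/2$. For $y\ge1$,
\[
\E[\min\{W_{j+1},y\}\mid\mathcal F_j]\le\beta W_j\int_0^1x^{-\gamma}\min\{x^{-\gamma},y\}\,dx\le CW_j\,y^{1-1/\kappa},
\]
so $\P(W_{j+1}>y\mid\mathcal F_j)\le CW_jy^{-1/\kappa}$. Put $\bar\kappa=\kappa^{1+\eps}$ and $y_j=(\log N)^{\bar\kappa^j}$. Call $u$ ordinary if $W_j(u)\le y_j$ for all $j\ge0$. Only $o(N)$ nodes have $w_u>y_0$. Any other node fails to be ordinary with probability at most $C\sum_jy_j^{1-\bar\kappa/\kappa}=o(1)$. Hence whp $N-o(N)$ nodes are ordinary.

For $j\le(1-\eps)T_0$ we have $\bar\kappa^j\le(\log N)^{1-\eps^2}$. An ordinary node then has $|B(u,j)|\le(j+1)y_j=N^{o(1)}$, which proves (a).

Under the assumptions of (b), $\log(3K)>\sqrt{\log N}$ and $\bar\kappa^{t/2}\le(\log 3K)^{1-\eps^2}$. Consider a path of length at most $t$ between two ordinary nodes. Each of its nodes is within distance $\lfloor t/2\rfloor$ of one end, and so has weight at most $y_{\lfloor t/2\rfloor}$. By \eqref{eq:basic}, at most $(t+1)(Cy_{\lfloor t/2\rfloor}\log N)^t$ such paths start at a given node. Since $t=O(\log\log N)$, the logarithm of this number is
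\[
O\big((\log\log N)^2(\log3K)^{1-\eps^2}\big)=o(\log K).
\]
This proves (b).

\section{Proof of Lemma~\ref{lem:hubs}}\label{app:hubs}

Steps 1--6 concern Chung--Lu networks and use the notation $W_j$, $\mathcal F_j$ of Appendix~\ref{app:slow}. Step 7 treats BA networks.

\textbf{Step 1: One step of growth.} Let $1\le M\le N^{o(1)}$ satisfy
\[
\nu(M):=\frac\beta N\sum_{i:\,w_i\le M}w_i^2\ge1 .
\]
Let $W'_{j+1}$ be the total weight of the nodes of $\Gamma_{j+1}(u)$ that have weight at most $M$. Suppose that $|B(u,j)|\le N^b$. Then $MW_j=o(N)$ by \eqref{eq:basic}, and the nodes of $B(u,j)$ contribute $o(1)$ to $\nu(M)$. Given $\mathcal F_j$, the variable $W'_{j+1}$ is thus a sum of independent terms in $[0,M]$, with mean at least $(1-o(1))\nu(M)W_j$. For $0<\delta<1$, the Chernoff bound gives
\begin{equation}\label{eq:step}
\P\big(W'_{j+1}<(1-\delta-o(1))\nu(M)W_j\mid\mathcal F_j\big)\le e^{-\delta^2W_j/(3M)} .
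\end{equation}

\textbf{Step 2: Initial growth.} We claim that if $y\to\infty$ and $y=N^{o(1)}$, then whp all but $o(N)$ nodes $u\in\cC$ have $W_j(u)\ge y$ for some $j\le C\log y$.

Choose constants $M$, $\delta$ and $\mu>1$ so that the factor multiplying $W_j$ in \eqref{eq:step} exceeds $\mu$. This is possible because $\beta\int_0^1x^{-2\gamma}dx>1$. Fix $u$ and constants $Y$ and $R$. If $W_j\le Y$, then $\Gamma_{j+1}(u)$ is empty with conditional probability at least $c_Y=e^{-2\beta Y/(1-\gamma)}$. So $0<W_j\le Y$ holds for all $j\le R$ with probability at most $(1-c_Y)^R$. Outside this event, either the component of $u$ has at most $RY$ nodes, or $W_j>Y$ for a first $j\le R$. In the latter case, \eqref{eq:step} shows that $W_j$ grows by a factor of at least $\mu$ per step until it reaches $y$, except with probability at most $\sum_{k\ge0}e^{-\delta^2Y\mu^k/(3M)}$.

Take $Y$ large and then $R$ large. It follows that $u$ lies in a component with at least $\sqrt N$ nodes and violates the claim with probability $o(1)$, uniformly in $u$. Markov's inequality proves the claim.

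\textbf{Step 3: Parameters for $\gamma\le1/2$.} Let $\Lambda=\log\nu$ for $\gamma<1/2$ and $\Lambda=\log\log N$ for $\gamma=1/2$. From now on,
\[
M=\exp\big(\log N/(\log\log N)^2\big).
\]
Then $\log\nu(M)=(1+o(1))\Lambda$ and $\Lambda\log M=o(\log N)$. With $\delta=1/\log N$ and $W_j\ge M^2$, the right side of \eqref{eq:step} is $o(N^{-2})$. Take a union bound over $u$ and $j$ and iterate, noting that $|\Gamma_{j+k}(u)|\ge W'_{j+k}/M$. Whp, uniformly in $u$, $j$ and $1\le k=O(\log N/\Lambda)$,
\begin{equation}\label{eq:grow}
W_j(u)\ge M^2\quad\Longrightarrow\quad|B(u,j+k)|\ge\min\{N^b,\ W_j(u)e^{k\Lambda}N^{-o(1)}\}.
\end{equation}
By Step 2 with $y=M^2$, all but $o(N)$ nodes $u\in\cC$ then satisfy
\begin{equation}\label{eq:typ}
|B(u,k)|\ge\min\{N^b,\ e^{k\Lambda}N^{-o(1)}\}\qquad\text{for }k=O(\log N/\Lambda).
\end{equation}

Fix $\eta>0$ with $a+3\eta<b$, and set
\begin{equation}\label{eq:par}
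Q=KN^\eta,\quad s=\Big\lceil\frac{(1-\gamma)\log Q+\eta\log N}{\Lambda}\Big\rceil,\quad\rho=\Big\lceil\frac{\log n-\gamma\log K+\eta\log N}{\Lambda}\Big\rceil .
\end{equation}
Since $K\le n$, we have $s+\max\{s,\rho\}\le T^*+4\eta\log N/\Lambda+2$. For small $\eta$ this is at most $(1+\eps/2)T^*$. It suffices to find at most $N/Q$ hubs that satisfy (b) and (c).

\textbf{Step 4: The case $0<\gamma\le1/2$.} Let $H=\{i:i\le N/Q\}$. Each hub has weight at least $Q^\gamma\ge M^2$, so \eqref{eq:grow} with $j=0$ and $k=\rho$ gives (b).

We have $w(H)\ge NQ^{\gamma-1}/2$. If $B(u,j)$ misses $H$ and $W_j\ge Q^{1-\gamma}\log^2N$, then $\Gamma_{j+1}(u)$ misses $H$ with conditional probability at most $e^{-(\beta/2)\log^2N}$. Whp this happens for no $u$ and $j$. If $u$ satisfies \eqref{eq:typ}, then $|B(u,s-1)|\ge Q^{1-\gamma}N^{\eta-o(1)}$, so $W_j\ge Q^{1-\gamma}\log^2N$ for some $j\le s-1$. This proves (c).

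\textbf{Step 5: The case $\gamma=0$.} Let $k_0=\lfloor\eta\log N/(2\Lambda)\rfloor$. Call $z$ \emph{fast} if $W_j(z)\ge M^2$ for some $j\le k_0$. A fast node has $|B(z,\rho)|\ge n$ by \eqref{eq:grow}. Any other node has $|B(z,k_0)|\le(k_0+1)M^2=N^{o(1)}$.

Lemma~\ref{lem:props}(b) holds for every fixed $\lambda>\nu$, and here $h\equiv1$. Hence whp $|B(z,k)|\le\nu^kN^{o(1)}$ for all $z$ and all $k=O(\log N)$. Let $u$ satisfy \eqref{eq:typ}, and let $f$ be the number of fast nodes in $B(u,s)$. The ball $B(u,s+k_0)$ is the union of the balls $B(z,k_0)$ over $z\in B(u,s)$, so
\[
\nu^{s+k_0}N^{-o(1)}\le f\,\nu^{k_0}N^{o(1)}+\nu^sN^{o(1)} .
\]
Therefore $f\ge\nu^sN^{-o(1)}\ge Q\log^2N$. Sample $\lfloor N/Q\rfloor$ independent uniform nodes, and let $H$ consist of the fast ones. With probability $1-o(1)$, this set meets $B(u,s)$ for every such $u$. A suitable $H$ thus exists.

\textbf{Step 6: The case $\gamma>1/2$.} We use the hub-climbing argument of \cite{CL,NR}. Fix $\kappa_0\in(1,\kappa)$, and let
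\[
y_k=\min\{(\log\log N)^{\kappa_0^k},N^\gamma\},\qquad H_k=\{i:w_i\ge y_k\}.
\]
Let $k^*$ be the first $k$ with $y_k=N^\gamma$, so that $H_{k^*}=\{1\}$. Since $|H_k|=\lfloor Ny_k^{-1/\gamma}\rfloor$, we have $w(H_{k+1})\ge\frac12Ny_k^{-\kappa_0/\kappa}$. A set of weight at least $y_k$ that is disjoint from $H_{k+1}$ therefore has no edge to $H_{k+1}$ with probability at most
\[
\pi_k=\exp\big(-\tfrac\beta2\,y_k^{1-\kappa_0/\kappa}\big),\qquad\text{and}\quad\sum_{k<k^*}\pi_k=o(1).
\]

Explore from $u$ until the first $j$ with $W_j\ge y_0$. By Step 2, $j\le j_0=O(\log\log\log N)$ for all but $o(N)$ nodes of $\cC$. Choose $x_1\in H_1$ in $\Gamma_j(u)$ if possible, and otherwise adjacent to $\Gamma_j(u)$. Given $x_k\in H_k$, let $x_{k+1}=x_k$ if $x_k\in H_{k+1}$. Otherwise reveal the pairs between $x_k$ and $H_{k+1}$, and let $x_{k+1}$ be a neighbor found there. The pairs examined to find $x_1$ are new, because $B(u,j-1)$ misses $H_0$. Those examined to find $x_{k+1}$ lie inside $H_k$, whereas every earlier pair has an endpoint outside $H_k$. The climb thus fails with probability $o(1)$. Hence whp, all but $o(N)$ nodes $u\in\cC$ have, for each $1\le k\le k^*$, a node $x_k\in H_k$ within distance $j_0+k$ of $u$ and within distance $k^*-k$ of node $1$.

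For a constant integer $R\ge1$, we have $N^{\gamma\kappa_0^{-R}}\le y_{k^*-R}\le N^{\gamma\kappa_0^{1-R}}$. If $R$ is large, then $|H_{k^*-R}|\ge n$. The climb from any node of $H_{k^*-R}$ fails with probability $o(1/N)$. So $|B(1,R)|\ge n$ whp.

Let $k_1$ be the least $k\ge1$ with $y_k\ge(K\log N)^\gamma$, and set
\[
H=H_{k_1}\cap B(1,k^*-k_1),\qquad s=j_0+k_1,\qquad\rho=k^*-k_1+R .
\]
Then $|H|\le N/(K\log N)$, and (b) and (c) hold. Finally,
\[
s+\max\{s,\rho\}\le\max\{2k_1,k^*\}+2j_0+R\le\frac{\log\kappa}{\log\kappa_0}\,T^*+O(\log\log\log N).
\]
Taking $\kappa_0$ close to $\kappa$ gives (a).

\textbf{Step 7: BA networks.} We use the following exact construction from \cite{BR}; see also \cite[Section~2.1]{FP}. Let $r_0=0$, and let $r_1^2<\dots<r_{mN}^2$ be the order statistics of $mN$ independent uniform variables on $[0,1]$. Node $i$ owns the interval $I_i=(r_{m(i-1)},r_{mi}]$. Given these points, choose independent $\ell_k$ uniform on $(0,r_k)$. For each $k$, the owner of $r_k$ sends an edge to the owner of $\ell_k$. Each node thus sends $m$ edges, and we use only its first two.

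Put $\omega_i=N|I_i|$ and $\omega(U)=\sum_{i\in U}\omega_i$. Whp, $r_k^2=(1+o(1))k/(mN)$ for all $k\ge\log N$, and all gaps $r_k^2-r_{k-1}^2$ are at most $C\log N/N$. Condition on points $r_k$ with these properties. Uniformly for $j\ge2\log N$,
\begin{equation}\label{eq:omega}
\omega(\{1,\dots,j\})=(1+o(1))\sqrt{jN},\qquad\omega_j\le Cw_j\log N,
\end{equation}
and each edge sent by $j$ goes to a given $i<j$ with probability $(1+o(1))\omega_iw_j/N$. Different edges are independent.

Keep $M,\Lambda,Q,s,\rho$ from Step 3, with $\gamma=1/2$, and let
\[
V_1=\{j:j>N/M\},\qquad V_2=\{i:N/M^2<i\le N/M\}.
\]
Then $w_j\le M$ on $V_1$ and $\omega_i\le M^2$ on $V_2$. Moreover,
\begin{equation}\label{eq:sums}
\sum_{j\in V_1}w_j^2\ge cN\log M,\qquad\sum_{i\in V_2}\omega_i^2\ge cN\log M .
\end{equation}
The second bound follows from \eqref{eq:omega} and the Cauchy--Schwarz inequality on each dyadic block of indices.

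Call $z$ a \emph{seed} if $z\le N/M^2$ and $\omega_z\ge M^3$. From a seed, build disjoint layers with $L_0=\{z\}$. For even $k$, let $L_{k+1}$ consist of the new nodes of $V_1$ whose first edge goes to $L_k$. For odd $k$, let $L_{k+1}$ consist of the new nodes of $V_2$ that receive the second edge of a node of $L_k$. Put $X_k=\omega(L_k)$ for even $k$ and $X_k=w(L_k)$ for odd $k$.

For even $k$, the first edges of the undiscovered nodes of $V_1$ are still independent. They are conditioned only to avoid earlier layers, which raises their chance of going to $L_k$. For odd $k$, the second edges of $L_k$ are unexposed. Suppose that at most $N^b$ nodes have been discovered. These contribute $o(N)$ to the sums in \eqref{eq:sums}, and for odd $k$ we have $\omega_iX_k=o(N)$ on $V_2$. In both cases, the conditional mean of $X_{k+1}$ is therefore at least $cX_k\log M$. Its summands lie in $[0,M^2]$. They are independent for even $k$. For odd $k$ they are multiples of occupancy indicators for independent balls in bins, which are negatively associated and so obey the Chernoff bound \cite{DR}. Thus, if $X_k\ge M^3$, then $X_{k+1}\ge\frac c2X_k\log M$ except with probability at most $e^{-M}$. Whp, for all seeds $z$ and $1\le k=O(\log N/\Lambda)$,
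\begin{equation}\label{eq:bagrow}
|L_0\cup\dots\cup L_k|\ge\min\{N^b,\ \omega_ze^{k\Lambda}N^{-o(1)}\}.
\end{equation}

Let $H=\{i\le N/Q:\omega_i\ge\sqrt Q/2\}$. Hubs are seeds, so \eqref{eq:bagrow} with $k=\rho$ gives (b). By \eqref{eq:omega}, $\omega(H)\ge N/(3\sqrt Q)$. If an odd layer has at least $\sqrt Q\log^2N$ nodes, then its second edges all miss $H$ with conditional probability at most $e^{-c\log^2N}$. Whp this happens for no seed and no layer. Since $|L_{k+1}|\le|L_k|$ for odd $k$, the bound \eqref{eq:bagrow} yields such a layer with index at most $s-1$. Every seed is therefore within distance $s$ of $H$.

It remains to reach a seed. Let $N_1=\lfloor N/M^8\rfloor$, and follow first edges from a node $u>N_1$ until the index is at most $N_1$. No step increases the index. Each step at least halves it with probability at least $1/2$, and is a loop with probability at most $N^{-1+o(1)}$. With probability $1-o(1)$, the walk thus ends within $C\log M$ steps. Its last node has law proportional to $\omega$ on $\{1,\dots,N_1\}$. This set has $\omega$-weight $(1+o(1))N/M^4$, and its non-seeds have $\omega$-weight at most $N/M^5$. The last node is therefore a seed with probability $1-o(1)$.

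By Markov's inequality, whp all but $o(N)$ nodes are within distance $s+C\log M$ of $H$. Since $\log M=o(T^*)$, replacing $s$ by $s+\lceil C\log M\rceil$ gives (a) and (c), and completes the proof.

\begin{thebibliography}{99}
\bibitem{SZ} D. Shah and T. Zaman, ``Rumors in a network: Who's the culprit?'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{ZY} K. Zhu and L. Ying, ``Information source detection in the SIR model: A sample-path-based approach,'' \emph{IEEE/ACM Trans. Netw.}, vol.~24, 2016.
\bibitem{LTL} W. Luo, W. P. Tay, and M. Leng, ``Infection spreading and source identification: A hide and seek game,'' arXiv:1504.04796.
\bibitem{F1} G. Fanti, P. Kairouz, S. Oh, and P. Viswanath, ``Spy vs. spy: Rumor source obfuscation,'' in \emph{Proc. ACM SIGMETRICS}, 2015, arXiv:1412.8439.
\bibitem{F2} G. Fanti, P. Kairouz, S. Oh, K. Ramchandran, and P. Viswanath, ``Hiding the rumor source,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017, arXiv:1509.02849.
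\bibitem{RR} M. Z. R\'acz and J. Richey, ``Rumor source detection with multiple observations under adaptive diffusions,'' arXiv:2006.11211.
\bibitem{W} M. Waniek \emph{et al.}, ``Social diffusion sources can escape detection,'' arXiv:2102.10539.
\bibitem{CL} F. Chung and L. Lu, ``The average distances in random graphs with given expected degrees,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~99, 2002.
\bibitem{NR} I. Norros and H. Reittu, ``On a conditionally Poissonian graph process,'' \emph{Adv. Appl. Probab.}, vol.~38, 2006.
\bibitem{DMM} S. Dereich, C. M\"onch, and P. M\"orters, ``Typical distances in ultrasmall random networks,'' \emph{Adv. Appl. Probab.}, vol.~44, 2012.
\bibitem{BR} B. Bollob\'as and O. Riordan, ``The diameter of a scale-free random graph,'' \emph{Combinatorica}, vol.~24, 2004.
\bibitem{Hak} S. L. Hakimi, ``On the degrees of the vertices of a directed graph,'' \emph{J. Franklin Inst.}, vol.~279, 1965.
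\bibitem{Kah} N. Kahale, ``Eigenvalues and expansion of regular graphs,'' \emph{J. ACM}, vol.~42, 1995.
\bibitem{BJR} B. Bollob\'as, S. Janson, and O. Riordan, ``The phase transition in inhomogeneous random graphs,'' \emph{Random Struct. Algorithms}, vol.~31, 2007, arXiv:math/0504589.
\bibitem{BA} A.-L. Barab\'asi and R. Albert, ``Emergence of scaling in random networks,'' \emph{Science}, vol.~286, 1999.
\bibitem{DHH} S. Dommers, R. van der Hofstad, and G. Hooghiemstra, ``Diameters in preferential attachment models,'' \emph{J. Stat. Phys.}, vol.~139, 2010, arXiv:0705.4153.
\bibitem{FP} A. Frieze and W. Pegden, ``Looking for vertex number one,'' arXiv:1408.6821.
\bibitem{DR} D. Dubhashi and D. Ranjan, ``Balls and bins: A study in negative dependence,'' \emph{Random Struct. Algorithms}, vol.~13, 1998.
\end{thebibliography}
\end{document}
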